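# Consensus Primal-Dual Optimization with Step Sizes of Infinite Variation

Claude

*Autonomous unpublished manuscript*

**Abstract** Ye proved that the consensus primal-dual algorithm COMMON converges for constant parameters with $\alpha\beta L_K^2<1$. We prove uniform boundedness, convergence of the whole sequence and an $\mathcal O(1/t)$ ergodic gap bound for step sizes that may oscillate forever. The results cover all finite-dimensional convex problems of this form that have a saddle point, under $\sup_t\alpha_t\beta_tL_K^2<4/3$. Up to perturbations that are square summable or of bounded variation, the primal steps share one varying factor and the dual steps share another. These factors must stay in a compact positive range, and they must differ from each other and from their previous values by at most a fixed relative tolerance. Their running sums must stay uniformly less than half a step apart. Neither $4/3$ nor one half can be increased. As special cases, the classical alternating direction method of multipliers (ADMM) converges with periodic penalties of small amplitude, and almost surely with independent, identically distributed penalties of small amplitude.

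**Keywords** Distributed optimization · Consensus · Primal-dual algorithm · Variable step size · Variable penalty

**Mathematics Subject Classification** 90C25 · 65K10 · 49N45

## 1 Introduction

### 1.1 Problem Formulation

Many image reconstruction models have the form

$$\min_x\Big\{H(x)+\sum_{i=1}^mF_i(x)+J(Kx)\Big\},\tag{1.1}$$

where $H$ encodes constraints, each $F_i$ measures the misfit to part of the data, and $J(Kx)$ is a regularizer such as total variation. Ye [17] assigns a copy $w_i$ of $x$ to the $i$-th computing unit and seeks a saddle point of

$$L(x,w;y,u)=H(x)+F(w)-J^*(y)+\langle Kx,y\rangle-\langle u,Bx-w\rangle,\tag{1.2}$$

where $F(w)=\sum_iF_i(w_i)$ and $B=(I,\dots,I)^{\mathrm T}$.

As in the analysis of [17], we allow arbitrary proper, convex, lower semi-continuous functions $H,F,J$ on Euclidean spaces and arbitrary linear maps $K,B$. We write $L_K=\|K\|$ and assume throughout that $L$ has a saddle point.

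The main theorem of [17] concerns constant parameters with $\alpha\beta L_K^2<1$. It bounds the iterates in terms of their initial distance to a saddle point and shows that they converge.

In practice the balance between primal and dual steps is often changed during a run. Each change alters the norm in which the method is stable, and the usual theory therefore requires the changes to be summable. This excludes even a penalty that alternates between two nearby values. We show that summability is not needed.

### 1.2 Our Contribution

First, we extend both conclusions of [17, Theorem 2.1], and the $\mathcal O(1/t)$ gap bound, to variable parameters satisfying conditions (C1)–(C4) below. These conditions use the full range $\alpha_t\beta_tL_K^2\le\theta<4/3$. The ratio of the dual to the primal step may have infinite variation and need not converge. Summability is replaced by two requirements: a fixed tolerance on relative changes, and a bound of less than half a step on the difference between the accumulated primal and dual steps. We also treat independent random penalties of small amplitude.

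Second, we show that the half-step bound cannot be enlarged, however slowly the steps change. The same construction shows that two consequences are of optimal order: the amplitude $\mathcal O(1/N)$ for penalties of period $N$, and the exponent $2$ for square-summable perturbations in the uniform bound.

### 1.3 Proposed Algorithm

**Algorithm 1** (COMMON with variable parameters). Choose $z^0=(x^0,w^0;y^0,u^0)$ and set $\bar y^0=y^0$. Given $\alpha_t,\beta_t,\delta_t>0$ and $\gamma_t\in(0,\infty]$, compute for $t=0,1,\dots$

$$x^{t+1}=\arg\min_x\Big\{H(x)+\langle Kx,\bar y^t\rangle+\frac{\delta_t}2\Big\|Bx-w^t-\frac{u^t}{\delta_t}\Big\|^2+\frac{\|x-x^t\|^2}{2\alpha_t}\Big\},\tag{1.3}$$

$$w^{t+1}=\arg\min_w\Big\{F(w)+\frac{\delta_t}2\Big\|Bx^{t+1}-w-\frac{u^t}{\delta_t}\Big\|^2+\frac{\|w-w^t\|^2}{2\gamma_t}\Big\},\tag{1.4}$$

$$u^{t+1}=u^t-\delta_t(Bx^{t+1}-w^{t+1}),\tag{1.5}$$

$$y^{t+1}=\arg\min_y\Big\{J^*(y)-\langle Kx^{t+1},y\rangle+\frac{\|y-y^t\|^2}{2\beta_t}\Big\},\tag{1.6}$$

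$$\bar y^{t+1}=y^{t+1}+\frac{\alpha_t}{\alpha_{t+1}}(y^{t+1}-y^t).\tag{1.7}$$

For constant parameters this is exactly the algorithm of [17]. The primal steps are $\alpha_t$ and $\lambda_t:=(\delta_t+\gamma_t^{-1})^{-1}$, and the dual steps are $\beta_t$ and $\delta_t$.

We call a positive sequence *settling* if its logarithm is the sum of a sequence of bounded variation and a square-summable sequence. Given numbers $\theta,\varepsilon,\mu$, we consider the following conditions.

- **(C1)** $\alpha_t\beta_tL_K^2\le\theta$ for all $t$.
- **(C2)** There are positive sequences $\tau_t,\sigma_t$, bounded and bounded away from zero, such that $\alpha_t/\tau_t$, $\lambda_t/\tau_t$, $\beta_t/\sigma_t$ and $\delta_t/\sigma_t$ are settling.
- **(C3)** For all large $t$, $|\log(\tau_{t+1}/\tau_t)|\le\varepsilon$ and $|\log(\sigma_t/\tau_t)|\le\varepsilon$.
- **(C4)** For some $b_0\in\mathbb R$, the numbers $b_t:=b_0+\sum_{j<t}(\sigma_j-\tau_j)$ satisfy $|b_t|\le\frac\mu2\tau_t$ for all large $t$.

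The conditions involve only the realized sequences, so the parameters may be chosen adaptively. Parameters whose logarithms have bounded variation satisfy (C2)–(C4) with $\tau_t=\sigma_t=1$.

An important special case changes only the balance between the primal and dual steps:

$$(\alpha_t,\gamma_t,\beta_t,\delta_t)=(\alpha/\omega_t,\ \gamma/\omega_t,\ \beta\omega_t,\ \delta\omega_t).\tag{1.8}$$

This case contains the classical ADMM. Take $K=I$ and $\alpha=\beta=1$, and omit $(w,u)$. With $\xi^t$ defined in Section 2, the points $(x^t,\xi^t,y^t)$ are then the ADMM iterates with penalty $\omega_t$ for $\min\{H(x)+J(\xi):x=\xi\}$.

### 1.4 Related Work

COMMON combines ADMM with the primal-dual method of Chambolle and Pock [4]. For constant steps, the bound $1$ in the latter method has been raised to the sharp value $4/3$ [13, 15], which corresponds to the factor $3/4$ in linearized ADMM [9]. Other extrapolation parameters are treated in [3, 16], and ergodic gap bounds for enlarged steps in [6]. The constant $4/3$ is therefore not new.

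The closest results on variable parameters are those of He, Yang and Wang [10] for ADMM, Goldstein, Li and Yuan [8] for the primal-dual method, and Lorenz and Tran-Dinh [14] for Douglas–Rachford splitting; see also [2, 5]. They require summable changes of the penalty or metric.

Two other approaches avoid summability. Malitsky and Pock [18] vary both steps with a fixed ratio, and in that setting they permit larger jumps than (C3). Projective splitting [7] permits arbitrary proximal parameters in a compact positive range, but adds a projection in a fixed metric. We know of no earlier theorem for the uncorrected iteration that allows a persistently oscillating step ratio on general non-smooth convex problems.

Our proof borrows several devices:

- the intermediate multiplier of He and Yuan [11];
- a shifted primal variable of the kind used in [12];
- the comparison of consecutive subgradients that underlies the $4/3$ results;
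- function values in the Lyapunov function, as in [3].

The additional idea is to keep the reference metric essentially fixed. The imbalance $\sigma_t-\tau_t$ then multiplies the value of the Lagrangian. The increments of that value are quadratic in the residuals, so summation by parts controls the imbalance through $b_t$.

## 2 Convergence Analysis

We first rewrite Algorithm 1. Set $\xi^0=x^0$ and

$$\xi^{t+1}=x^{t+1}-\alpha_tK^{\mathrm T}(y^{t+1}-y^t),\qquad \tilde u^t=u^t-\delta_t(Bx^{t+1}-w^t).$$

With $\Lambda_t=\operatorname{diag}(\alpha_tI,\lambda_tI,\beta_tI,\delta_tI)$, define

$$\zeta^t=(\xi^t,w^t;y^t,u^t),\quad \tilde z^t=(x^{t+1},w^{t+1};y^{t+1},\tilde u^t),\quad v^t=\Lambda_t^{-1}(\zeta^t-\zeta^{t+1}).\tag{2.1}$$

By (1.7), $x^t-\alpha_tK^{\mathrm T}\bar y^t=\xi^t-\alpha_tK^{\mathrm T}y^t$. By (1.5), $\tilde u^t=u^{t+1}+\delta_t(w^t-w^{t+1})$. The optimality conditions for (1.3)–(1.6) thus become

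$$\begin{aligned}v_x^t&\in\partial H(x^{t+1})+K^{\mathrm T}y^{t+1}-B^{\mathrm T}\tilde u^t,& v_w^t&\in\partial F(w^{t+1})+\tilde u^t,\\ v_y^t&\in\partial J^*(y^{t+1})-Kx^{t+1},& v_u^t&=Bx^{t+1}-w^{t+1}.\end{aligned}\tag{2.2}$$

Hence $v^t$ is a residual of the saddle point conditions at $\tilde z^t$.

Write $z=(p,q)$ with $p=(x,w)$ and $q=(y,u)$. Let $Z$ be the set of points at which $H$, $F$ and $J^*$ are finite. For $z\in Z$, (2.2) gives

$$\langle v_p^t,\tilde p^t-p\rangle\ge L(\tilde z^t)-L(p,\tilde q^t),\qquad \langle v_q^t,\tilde q^t-q\rangle\ge L(\tilde p^t,q)-L(\tilde z^t).\tag{2.3}$$

We denote the saddle value by $L^*$ and put $\psi_t=L(\tilde z^t)-L^*$.

**Theorem 2.1** *There is an absolute constant $c_0>0$ with the following property. Let $1\le\theta<4/3$ and $0\le\mu<1$, and suppose that (C1)–(C4) hold with $\varepsilon=c_0(1-\mu)(4-3\theta)$. Then the iterates $z^t=(x^t,w^t;y^t,u^t)$ of Algorithm 1 satisfy:*

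1. *For every saddle point $\hat z$,*
$$\sup_t\|z^t-\hat z\|^2+\sum_{t=0}^\infty\|v^t\|^2\le C\|z^0-\hat z\|^2,\tag{2.4}$$
*where $C$ depends only on $\theta$, $\mu$ and the sequences in (C1)–(C4).*
2. *The whole sequence $z^t$ converges to a saddle point of $L$.*

*Proof* The letter $c$ and the symbol $O(\cdot)$ stand for absolute constants, with $c>0$. Constants $C$ may depend on the quantities named in the theorem. We take $c_0\le1/10$ and decrease it finitely many times.

By (C2) we can write

$$\Lambda_t=\Theta_t(I+E_t)\Gamma_t,\qquad\Theta_t=\operatorname{diag}(\tau_tI,\tau_tI,\sigma_tI,\sigma_tI).$$

Each factor is a positive scalar on each of the four variables, $\log\Gamma_t$ has bounded variation, and $\sum_t\|E_t\|^2<\infty$. In particular, $\Gamma_t$ has a positive definite limit.

Choose $t_0\ge1$ so that, for $t\ge t_0-1$, the inequalities in (C3) and (C4) hold and $\|E_t\|$ and $\|\Gamma_{t+1}\Gamma_t^{-1}-I\|$ are at most $\varepsilon$. For these $t$,

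$$\Lambda_{t+1}\Lambda_t^{-1},\quad\tau_t^{-1}\Theta_t,\quad\tau_t^{-1}\Lambda_t\Gamma_{t+1}^{-1}\quad\text{are all equal to }I+O(\varepsilon).\tag{2.5}$$

*Step 1: Scaled variables.* Split the variables into two ordered pairs, $(x,y)$ and $(u,w)$, numbered $1$ and $2$. Associate with them the operators

$$A=\sqrt{\alpha_t\beta_t}\,K\qquad\text{and}\qquad A=-\sqrt{\delta_t\lambda_t}\,I,$$

respectively. Since $\delta_t\lambda_t\le1$, the matrix $S:=AA^{\mathrm T}$ satisfies $0\preceq S\preceq\theta I$ on both pairs. We add the subscript $1$ or $2$ only when the pairs must be distinguished.

Put $r^t=\Lambda_t^{1/2}v^t$ and fix a saddle point $\hat z$. On either pair, let $(f,s)$ be the component of $r^t$, and let $(e,g)$ be the component of $\Lambda_t^{-1/2}(\zeta^{t+1}-\hat z)$. The definitions give

$$\Lambda_t^{-1/2}(\tilde z^t-\zeta^{t+1})=(-A^{\mathrm T}s,0)\quad\text{on each pair.}\tag{2.6}$$

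Set $\tilde e=e-A^{\mathrm T}s$. Comparing (2.2) with the conditions at $\hat z$, and using monotonicity of $\partial J^*$ and $\partial F$, we get

$$\langle s+A\tilde e,g\rangle\ge0\quad\text{on each pair.}\tag{2.7}$$

Likewise, monotonicity of $(x,u)\mapsto(\partial H(x)-B^{\mathrm T}u,Bx)$ shows that the sum of $\langle f-A^{\mathrm T}g,\tilde e\rangle$ over the two pairs is nonnegative.

Let $(e_0,g_0)=(e+f,g+s)$, so that $f-A^{\mathrm T}g=e_0-A^{\mathrm T}g_0-\tilde e$. With both pairs stacked, the two monotonicity inequalities imply

$$\|\tilde e\|\le\|e_0-A^{\mathrm T}g_0\|,\qquad\|g\|\le\|g_0+A\tilde e\|.$$

Consequently, for every $t\ge0$,

$$\|r^t\|=O\big(\|\Lambda_t^{-1/2}(\zeta^t-\hat z)\|\big).\tag{2.8}$$

Thus any fixed number of iterations enlarges $\|\zeta^t-\hat z\|$ by at most a factor $C$.

*Step 2: The distance in the reference metric.* For $z\in Z$, let

$$V_t(z)=\tfrac12\langle\Gamma_t^{-1}(\zeta^t-z),\zeta^t-z\rangle.$$

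Expanding $\zeta^t=\zeta^{t+1}+\Lambda_tv^t$ yields

$$\begin{aligned}V_{t+1}(z)-V_t(z)={}&-\langle\Theta_tv^t,\tilde z^t-z\rangle-\mathcal G_t-\langle\Theta_tE_tv^t,\zeta^{t+1}-z\rangle\\&+\tfrac12\langle(\Gamma_{t+1}^{-1}-\Gamma_t^{-1})(\zeta^{t+1}-z),\zeta^{t+1}-z\rangle,\end{aligned}$$

where

$$\mathcal G_t=\langle\Theta_tv^t,\zeta^{t+1}-\tilde z^t\rangle+\tfrac12\langle\Theta_t(I+E_t)r^t,r^t\rangle.$$

Apply (2.3) to the first term and Young's inequality to the third. For all $t\ge0$ we obtain

$$\begin{aligned}&V_{t+1}(z)-V_t(z)+\sigma_t[L(\tilde p^t,q)-L^*]+\tau_t[L^*-L(p,\tilde q^t)]\\&\qquad\le(\sigma_t-\tau_t)\psi_t-\mathcal G_t+\varepsilon\tau_t\|r^t\|^2+\chi_tV_{t+1}(z).\end{aligned}\tag{2.9}$$

Here $\chi_t=C(\|E_t\|^2+\|\Gamma_{t+1}\Gamma_t^{-1}-I\|)$ is summable. Both brackets are nonnegative when $z=\hat z$.

By (2.6), $|\mathcal G_t|\le C\|r^t\|^2$ for all $t$. For $t\ge t_0$, (2.5) gives more precisely

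$$\tau_t^{-1}\mathcal G_t=G_1+G_2+O(\varepsilon\|r^t\|^2),\qquad G:=\tfrac12\|f\|^2+\tfrac12\|s\|^2+\langle Af,s\rangle.\tag{2.10}$$

*Step 3: Increments of the Lagrangian.* Let $t\ge1$ and write $\Delta\tilde z=\tilde z^t-\tilde z^{t-1}$. Use (2.3) at time $t$ with $z=\tilde z^{t-1}$, and at time $t-1$ with $z=\tilde z^t$. Adding the primal inequality at one time to the dual inequality at the other gives

$$\langle v_p^{t-1},\Delta\tilde p\rangle-\langle v_q^t,\Delta\tilde q\rangle\le\psi_t-\psi_{t-1}\le\langle v_p^t,\Delta\tilde p\rangle-\langle v_q^{t-1},\Delta\tilde q\rangle.\tag{2.11}$$

Put $\rho_t=\|r^t\|^2+\|r^{t-1}\|^2$. By (2.1) and (2.6), $|\psi_t-\psi_{t-1}|\le C\rho_t$. For $t\ge t_0$ the constant is absolute.

Now let $t\ge t_0$. On either pair, denote the component of $r^{t-1}$ by $(f',s')$ and put

$$\Delta f=f-f',\qquad\Delta s=s-s',\qquad d=f+A^{\mathrm T}\Delta s.$$

By (2.5) and (2.6), up to errors $O(\varepsilon\|r^{t-1}\|)$, the component of $\Lambda_t^{1/2}v^{t-1}$ is $(f',s')$ and that of $\Lambda_t^{-1/2}\Delta\tilde z$ is $(-d,-s)$. Define

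$$I^+=\|s\|^2-\langle f',d\rangle,\qquad I^-=\langle f,d\rangle-\langle s',s\rangle,\qquad I^0=\langle\Delta s-Ad,s\rangle.$$

The primal variable comes first in pair $1$ and second in pair $2$. Hence (2.11) reads

$$\begin{aligned}\psi_t-\psi_{t-1}&\ge I_1^++I_2^--O(\varepsilon\rho_t),\\ \psi_{t-1}-\psi_t&\ge I_1^-+I_2^+-O(\varepsilon\rho_t).\end{aligned}\tag{2.12}$$

Monotonicity of $\partial J^*$ and $\partial F$, applied to (2.2) at times $t$ and $t-1$, also gives

$$I^0\le O(\varepsilon\rho_t)\quad\text{on each pair.}\tag{2.13}$$

*Step 4: Two identities.* For a symmetric matrix $M$, write $M[s]=\langle Ms,s\rangle$. Define

$$W^-(f,s)=(\tfrac34I-\tfrac12S)[s],\qquad W^+(f,s)=\tfrac14\|f\|^2-\tfrac12\langle Af,s\rangle+(I-\tfrac58S)[s].$$

Since $G+I^0=\frac12\|f\|^2+\frac12\|s\|^2+\langle(I-S)\Delta s,s\rangle$, expansion of both sides verifies

$$G+I^0+\tfrac12I^\pm=W^\pm(f,s)-W^\pm(f',s')+D^\pm,\tag{2.14}$$

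where

$$\begin{aligned}D^-&=\|f+\tfrac14A^{\mathrm T}\Delta s\|^2+\tfrac34(I-\tfrac34S)[\Delta s],\\ D^+&=\tfrac14\|\Delta f+A^{\mathrm T}s\|^2+\tfrac14(I-\tfrac14S)[s+s']+\tfrac34(I-\tfrac34S)[\Delta s].\end{aligned}$$

Every term of $D^\pm$ is nonnegative. The sum $D^++D^-$ controls $(4-3\theta)\|\Delta s\|^2$ and $\|s+s'\|^2$, and hence $s$ and $s'$. Its two remaining squares then control $f$ and $\Delta f$. Therefore

$$D^++D^-\ge c(4-3\theta)\big(\|f\|^2+\|s\|^2+\|f'\|^2+\|s'\|^2\big).\tag{2.15}$$

Set $\pi_t=\frac12+b_t/\tau_t$. Condition (C4) says precisely that

$$\min\{\pi_t,1-\pi_t\}\ge(1-\mu)/2.$$

Together with (C3), it also gives $\pi_t-\pi_{t-1}=O(\varepsilon)$. Define

$$\mathcal W_t=\pi_t(W_1^++W_2^-)+(1-\pi_t)(W_1^-+W_2^+),$$

evaluated at $r^t$ with the operators $A$ of time $t$. The same expression evaluated at $r^{t-1}$ equals $(\tau_{t-1}/\tau_t)\mathcal W_{t-1}+O(\varepsilon\rho_t)$.

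Multiply the two inequalities in (2.12) by $\pi_t/2$ and $(1-\pi_t)/2$ and add them. Using (2.13)–(2.15), we obtain

$$\begin{aligned}&G_1+G_2+\frac{b_t}{\tau_t}(\psi_t-\psi_{t-1})\\&\qquad\ge\mathcal W_t-\frac{\tau_{t-1}}{\tau_t}\mathcal W_{t-1}+\big[c(1-\mu)(4-3\theta)-O(\varepsilon)\big]\rho_t.\end{aligned}\tag{2.16}$$

Our Lyapunov function is

$$\Phi_{t+1}=V_{t+1}(\hat z)-b_{t+1}\psi_t+\tau_t\mathcal W_t.$$

Observe that

$$(\sigma_t-\tau_t)\psi_t=b_{t+1}\psi_t-b_t\psi_{t-1}-b_t(\psi_t-\psi_{t-1}).$$

For small enough $c_0$, (2.9), (2.10) and (2.16) now give

$$\Phi_{t+1}\le\Phi_t-c(1-\mu)(4-3\theta)\tau_t\rho_t+\chi_tV_{t+1}(\hat z),\qquad t\ge t_0.\tag{2.17}$$

*Step 5: Positivity of $\Phi$.* Let $t\ge t_0-1$, and let $n_t$ be the sum of $\|e\|^2+\|g\|^2$ over the two pairs. Taking $z=\hat z$ in (2.3) gives

$$\psi_t\le\langle f_1,\tilde e_1\rangle+\langle s_2,g_2\rangle,\qquad-\psi_t\le\langle s_1,g_1\rangle+\langle f_2,\tilde e_2\rangle.\tag{2.18}$$

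In particular, $|\psi_t|=O(n_t+\|r^t\|^2)$. Moreover $b_{t+1}/\tau_t=\pi_t-\frac12+O(\varepsilon)$, and $V_{t+1}(\hat z)=\frac12\tau_tn_t(1+O(\varepsilon))$ by (2.5). It follows that

$$\tau_t^{-1}\Phi_{t+1}\ge\pi_t(P_1^++P_2^-)+(1-\pi_t)(P_1^-+P_2^+)-O\big(\varepsilon(n_t+\|r^t\|^2)\big),$$

where

$$\begin{aligned}P^+&=\tfrac12\|e\|^2+\tfrac12\|g\|^2-\tfrac12\langle f,\tilde e\rangle+W^+(f,s),\\ P^-&=\tfrac12\|e\|^2+\tfrac12\|g\|^2-\tfrac12\langle s,g\rangle+W^-(f,s).\end{aligned}$$

The first form equals

$$P^+=\tfrac12\|e-\tfrac12f\|^2+\tfrac12\|g\|^2+\tfrac18\|f\|^2+(I-\tfrac58S)[s].$$

Since $I-\frac58S\succeq\frac16I$, it is at least $c(\|e\|^2+\|g\|^2+\|f\|^2+\|s\|^2)$.

For the second form, subtract half of the left side of (2.7):

$$P^-\ge\tfrac12\|e-\tfrac12A^{\mathrm T}g\|^2+(\tfrac12I-\tfrac18S)[g]-\langle(I-\tfrac12S)s,g\rangle+(\tfrac34I-\tfrac12S)[s].$$

Along an eigenvector of $S$ with eigenvalue $a\in[0,4/3]$, the last three terms form a binary quadratic form. Its diagonal coefficients are positive, and

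$$4\big(\tfrac12-\tfrac a8\big)\big(\tfrac34-\tfrac a2\big)-\big(1-\tfrac a2\big)^2=\tfrac12-\tfrac38a\ge0.$$

Hence $P^-\ge0$. After decreasing $c_0$ if necessary, we have

$$c(1-\mu)\big(V_{t+1}(\hat z)+\tau_t\|r^t\|^2\big)\le\Phi_{t+1}\le O\big(V_{t+1}(\hat z)+\tau_t\|r^t\|^2\big),\tag{2.19}$$

where the upper bound follows from the definition of $\Phi$ and (2.18).

*Step 6: Conclusion.* By (2.19), the last term in (2.17) is at most $C\chi_t\Phi_{t+1}$. Increase $t_0$ so that $C\chi_t\le\frac12$ for $t\ge t_0$. Then

$$\Phi_{t+1}+C^{-1}\|v^t\|^2\le(1+\chi_t')\Phi_t,\qquad t\ge t_0,$$

with a nonnegative summable sequence $\chi_t'$ independent of the problem.

By (2.8) and (2.19), $\Phi_{t_0}\le C\|z^0-\hat z\|^2$. Thus $\Phi_t$ converges, and both $\sup_t\|\zeta^t-\hat z\|^2$ and $\sum_t\|v^t\|^2$ are at most $C\|z^0-\hat z\|^2$. The points $z^{t+1}$, $\zeta^{t+1}$ and $\tilde z^t$ lie within $C\|v^t\|$ of each other, so (2.4) follows.

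Since $v^t\to0$, (2.18) gives $\psi_t\to0$, and also $\mathcal W_t\to0$. Hence $V_t(\hat z)$ converges for every saddle point $\hat z$.

Let $z^*$ be a cluster point of $\zeta^t$. Subdifferentials have closed graphs, so (2.2) shows that $z^*$ is a saddle point. The convergent sequence $V_t(z^*)$ has a subsequence tending to zero. Therefore $\zeta^t\to z^*$ and $z^t\to z^*$. ∎

Next we estimate the gap $Q(z',z)=L(p',q)-L(p,q')$ used in [17]. The primal points are averaged with the dual factors as weights, and conversely.

**Theorem 2.2** *Under the assumptions of Theorem 2.1, let*

$$\check z^t=\left(\frac{\sum_{j<t}\sigma_j\tilde p^j}{\sum_{j<t}\sigma_j},\ \frac{\sum_{j<t}\tau_j\tilde q^j}{\sum_{j<t}\tau_j}\right).$$

*Then, for every saddle point $\hat z$, every $z\in Z$ and every $t\ge1$,*

$$Q(\check z^t,z)\le\frac Ct\big(\|z^0-\hat z\|^2+\|z-\hat z\|^2\big),\tag{2.20}$$

*where $C$ depends on the same quantities as in Theorem 2.1.*

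*Proof* Put $R=\|z^0-\hat z\|$. By (2.4), (2.11) and (2.18), both $\sup_j|\psi_j|$ and $\sum_j|\psi_j-\psi_{j-1}|$ are at most $CR^2$. Since $b_j$ is bounded,

$$\sum_{j<t}(\sigma_j-\tau_j)\psi_j=b_t\psi_{t-1}-b_0\psi_0-\sum_{j=1}^{t-1}b_j(\psi_j-\psi_{j-1})\le CR^2.$$

Also $\sup_jV_j(z)\le C(R^2+\|z-\hat z\|^2)$. Summing (2.9) gives

$$\sum_{j<t}\Big(\sigma_j[L(\tilde p^j,q)-L^*]+\tau_j[L^*-L(p,\tilde q^j)]\Big)\le C(R^2+\|z-\hat z\|^2).$$

Take $p=\hat p$, which makes the second bracket nonnegative. Jensen's inequality then bounds $L(\check p^t,q)-L^*$ by $C(R^2+\|q-\hat q\|^2)/t$. Taking $q=\hat q$ bounds $L^*-L(p,\check q^t)$ in the same way. Adding the two bounds proves (2.20). ∎

The following explicit choices allow infinite variation.

**Corollary 2.3** *Assume (C1) with $1\le\theta<4/3$. There is an absolute constant $c_1>0$ such that Theorems 2.1 and 2.2 apply in each of these cases.*

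1. *The sequences $\alpha_t,\beta_t,\gamma_t,\delta_t$ differ from positive finite constants by square-summable sequences.*
2. *The parameters have the form (1.8), $\omega_t\to\omega>0$, and the partial sums of $\omega_t/\omega-\omega/\omega_t$ are bounded with $\limsup-\liminf<1$.*
3. *The parameters have the form (1.8), $\omega_t$ has period $N$, and*
$$a:=\log\frac{\max_t\omega_t}{\min_t\omega_t}\le\min\Big\{c_1(4-3\theta),\frac1{2N}\Big\}.$$

*Proof* In case 1, take $\tau_t=\sigma_t=1$ and $b_0=0$.

In case 2, take $\sigma_t=1/\tau_t=\omega_t/\omega$ and choose $b_0$ so that $\limsup|b_t|<1/2$.

In case 3, take $\sigma_t=1/\tau_t=\omega_t/k$, where $k^2=\sum_{j<N}\omega_j/\sum_{j<N}\omega_j^{-1}$. Then $|\log\sigma_t|\le a$, and $b_t$ is periodic with increments of size at most $2\sinh a$. Its range has length at most $N\sinh a$. If $c_1\le\min\{1/10,c_0/6\}$, centering this range gives

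$$|b_t|\le\tfrac12N\sinh a\le\tfrac13e^{-a}\le\tfrac13\tau_t.$$

Thus (C3) and (C4) hold with $\mu=2/3$. ∎

For example, case 2 covers $\omega_t=\exp((-1)^ta_t)$ whenever $a_t$ decreases to zero, however slowly.

For independent random penalties, $b_t$ is a random walk and (C4) fails in general. The same Lyapunov function still applies.

**Theorem 2.4** *There is an absolute constant $c_2>0$ with the following property. Let the parameters have the form (1.8), with $\alpha\beta L_K^2\le\theta$ and $1\le\theta<4/3$. Suppose the $\omega_t$ are independent and identically distributed in $[\omega,e^a\omega]$, where $\omega>0$ and $a=c_2(4-3\theta)$. Then $z^t$ converges almost surely to a saddle point. Moreover,*

$$\sup_t\mathbb E\|z^t-\hat z\|^2\le C\|z^0-\hat z\|^2$$

*for every saddle point $\hat z$, with $C$ depending only on $\alpha,\beta,\gamma,\delta,\omega,\theta$.*

*Proof* Set $\sigma_t=1/\tau_t=\omega_t/k$, where $k^2=\mathbb E[\omega_t]/\mathbb E[\omega_t^{-1}]$. Then $\mathbb E(\sigma_t-\tau_t)=0$, and (C3) holds for all $t$ with $\varepsilon=2a$. The matrix $\Gamma_t$ is constant, $E_t=0$ and $\chi_t=0$.

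Repeat Steps 4 and 5 with $b_t$ replaced by $0$, $\pi_t=1/2$ and $\mu=0$. Inequalities (2.16) and (2.19) remain valid. By Step 3, the remaining term in (2.9) satisfies

$$(\sigma_t-\tau_t)\psi_t=(\sigma_t-\tau_t)\psi_{t-1}+O(\varepsilon\rho_t).$$

For small enough $c_2$ we therefore have

$$\Phi_{t+1}\le\Phi_t-c(4-3\theta)\rho_t+(\sigma_t-\tau_t)\psi_{t-1},\qquad t\ge1.$$

For each fixed $t$, all these quantities are bounded random variables by (2.8) and (2.18). Both $\Phi_t$ and $\psi_{t-1}$ are determined by $\omega_0,\dots,\omega_{t-1}$, so the last term has conditional mean zero.

Thus $\Phi_t$ is a nonnegative supermartingale and $\sum_t\mathbb E\rho_t<\infty$. With (2.19), this gives the mean-square bound. It also shows that, almost surely, $v^t\to0$ and $V_t(\hat z)$ converges.

Apply the last conclusion to finitely many saddle points whose affine hull contains all saddle points. The function $V_t(z)-\frac12\langle\Gamma_0^{-1}z,z\rangle$ is affine in $z$. Hence, on one event of probability one, $V_t(\hat z)$ converges for every saddle point. The cluster point argument of Step 6 finishes the proof. ∎

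## 3 Sharpness Tests

We test the hypotheses analytically on the scalar problem $L(x,y)=\kappa xy$, with $(w,u)$ absent. For $\alpha_t=\tau_t$ and $\beta_t=\sigma_t$, Algorithm 1 becomes

$$\begin{pmatrix}\xi^{t+1}\\y^{t+1}\end{pmatrix}=M_t\begin{pmatrix}\xi^t\\y^t\end{pmatrix},\qquad M_t=\begin{pmatrix}1-k_t&-\kappa\tau_t(1-k_t)\\\kappa\sigma_t&1-k_t\end{pmatrix},\quad k_t=\kappa^2\tau_t\sigma_t.\tag{3.1}$$

For constant steps, $\det(I+M_t)=4-3k_t$. There is therefore an eigenvalue at most $-1$ when $k_t\ge4/3$. This is the known example showing that $4/3$ cannot be improved [3, 15].

The limits on step variation come from parametric resonance, a classical instability of periodically modulated oscillators [1, §25].

**Theorem 3.1** *Consider (3.1) with $\kappa=1/N$.*

1. *Let $\mu>1$ and $\varepsilon>0$. For every large $N$ there are steps of period $N$ that satisfy (C1)–(C4) with $\theta=1$, and for which the iterates from some initial point are unbounded.*
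2. *If $\mu>\pi/2$, these steps can be chosen in the form (1.8), with $\log(\max\omega_t/\min\omega_t)=O(1/N)$.*
3. *Let $k>2$. There are steps of the form (1.8), with $\alpha=\beta=2\pi$, and unit initial vectors such that, as $N\to\infty$,*
$$\sum_t|\log\omega_t|^k\to0\qquad\text{and}\qquad\sup_t\|z^t\|\to\infty.$$

*Proof* Let $h>0$ and $b$ be smooth $2\pi$-periodic functions with $\int_0^{2\pi}d\phi/h(\phi)=1$. In this proof, implied constants may depend on $h$ and $b$.

Solve $\phi'=h(\phi)$ with $\phi(0)=0$, and put

$$\phi_t=\phi(t/N),\qquad h_t=N(\phi_{t+1}-\phi_t),\qquad b_t=b(\phi_t).$$

Then $\phi_{t+N}=\phi_t+2\pi$. Define positive steps of period $N$ by

$$\tau_t\sigma_t=h_t^2,\qquad\sigma_t-\tau_t=b_{t+1}-b_t.$$

Both steps equal $h(\phi_t)+O(1/N)$, and their mean is $h_t+O(N^{-2})$. Conditions (C1)–(C3) hold for large $N$. So does (C4), provided $|b|\le\mu'h/2$ for some $\mu'<\mu$.

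Let $R(\phi)$ be rotation through the angle $\phi$, and let $U=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Expansion of (3.1) gives

$$M_t=R(\phi_{t+1}-\phi_t)+\frac{b_{t+1}-b_t}{2N}U-\frac{h_t(\phi_{t+1}-\phi_t)}{2N}I+O(N^{-3}).$$

Each matrix $R(-\phi_{t+1})M_tR(\phi_t)$ is therefore $I+O(N^{-2})$. Multiplying these matrices over one period and replacing the Riemann sum by an integral, we find

$$M_{N-1}\cdots M_0=I+\frac\Omega N+O(N^{-2}),\qquad\Omega=\frac12\int_0^{2\pi}\big[b'(\phi)R(-\phi)UR(\phi)-h(\phi)I\big]\,d\phi.$$

The matrix $\Omega$ is symmetric and has negative trace. Integration by parts gives

$$\Omega_{11}=-\int_0^{2\pi}\big[b(\phi)\cos2\phi+\tfrac12h(\phi)\big]\,d\phi.$$

If $\Omega_{11}>0$, then $\Omega$ has a simple positive eigenvalue. For large $N$, the matrix $M_{N-1}\cdots M_0$ then has a real eigenvalue at least $1+\nu/N$, with $\nu>0$ independent of $N$. The iterates starting from a corresponding eigenvector are unbounded.

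For part 1, fix $1<\mu'<\mu$ and take $b=-\frac12\mu'h\cos2\phi$. Then

$$\Omega_{11}=\tfrac12\int_0^{2\pi}h(\phi)(\mu'\cos^22\phi-1)\,d\phi.$$

This is positive when $h$ is sufficiently concentrated near $\phi=0$. Scaling $h$ achieves the required normalization without changing the sign.

For part 2, take $h\equiv2\pi$, so that $\tau_t\sigma_t$ is constant, and fix $\pi/2<\mu'<\mu$. Let $b=-\pi\mu'\varphi$, where $\varphi$ is smooth, $|\varphi|\le1$, and $\varphi$ is close in $L^1$ to $\operatorname{sign}(\cos2\phi)$. Then $\Omega_{11}$ is close to $\pi(4\mu'-2\pi)>0$. The steps have the form (1.8) with $\omega_t=\sigma_t/(2\pi)=1+O(1/N)$.

For part 3, use the steps of part 2 for $\lceil N\log N\rceil$ periods and set $\omega_t=1$ afterwards. Then

$$\sum_t|\log\omega_t|^k=O(N^{2-k}\log N)\to0,$$

while the eigenvector is amplified by at least $(1+\nu/N)^{N\log N}\to\infty$. ∎

The divergence in parts 1 and 2 persists with a consensus constraint. Add scalar variables $(w,u)$ with $B=1$, $F=0$, $\lambda_t=\tau_t$ and $\delta_t=\delta\sigma_t$. As $\delta\to0$, the period matrix tends to a block triangular matrix with $M_{N-1}\cdots M_0$ as a diagonal block. Its spectral radius thus exceeds one for small $\delta>0$.

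## 4 Concluding Remarks

Under (C1)–(C4), COMMON remains bounded, converges and keeps its $\mathcal O(1/t)$ ergodic rate, even if the balance between its steps never settles. Within this class of conditions, neither the constant $4/3$ nor the half-step bound can be increased.

Several questions remain open.

- The conditions are sufficient, and we do not claim that they are necessary for each individual sequence.
- We have not computed the absolute constant $c_0$ that limits the change per iteration.
- For the narrower family (1.8), we show only that the best bound on $|b_t|/\tau_t$ lies between $1/2$ and $\pi/4$.
- Persistent oscillations must be shared by the two primal steps and by the two dual steps.
- The proof uses the values of the Lagrangian, so it does not cover general monotone inclusions.
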